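# How many factors of an orthogonal tree tensor network explain its ill-conditioning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal Tucker decomposition is exactly as ill-conditioned as its worst factor. We determine how much of this survives for real orthogonal tree tensor networks of minimal rank, with errors measured in the Frobenius norm. Tensor trains of unit norm and order $D\ge4$ exhibit three regimes. Some set of $D-1$ cores always accounts for the condition number, up to a factor $\sqrt{D/2}$. Some set of $\lceil D/2\rceil$ cores always accounts for its square root, up to a factor depending only on $D$, and this exponent cannot be improved even with $D-2$ cores. Finally, all sets of fewer than $D/2$ cores can have condition number below $3$ while the whole train is arbitrarily ill-conditioned. For a general tree, the number of factors needed in the worst case to account for the condition number up to a constant is the size of the largest branch at the root. We also obtain the optimal lower bound on the condition number in terms of the smallest relevant singular value of the flattenings.

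## 1. Introduction

When a problem with several outputs is ill-conditioned, one would like to know which outputs are responsible. Dewaele [Dew25] made this question precise for systems $F(x,y,z)=c$ with input $x$, output $y$ and latent variable $z$. Suppose that $\operatorname{rank}DF=\operatorname{rank}\partial F/\partial(y,z)$ and $\operatorname{rank}\partial F/\partial z$ are constant. By [Dew25, Proposition 12], the condition number of solving for $y$ is then
$$
\kappa_{x\mapsto y}=\max_{\|\dot x\|=1}\ \min\big\{\|\dot y\| \;:\; DF[\dot x,\dot y,\dot z]=0\text{ for some }\dot z\big\}. \tag{1}
$$
It satisfies $\kappa_{x\mapsto y}\le\kappa_{x\mapsto(y,z)}$ [Dew25, Proposition 4], so an ill-conditioned subset of the variables explains why the full problem is ill-conditioned.

Such an explanation need not exist. In the equation $y+z=x/\varepsilon$, both variables have condition number zero, since either can compensate for the other. It is therefore remarkable that the strongest possible converse holds for orthogonal Tucker decompositions: the condition number of the decomposition [DV24, Proposition 6.2] is the maximum of those of its factors [Dew25, Proposition 13].

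Tucker decompositions are the simplest orthogonal tree tensor networks. This class also contains left-orthogonal tensor trains [Ose11] and orthogonal hierarchical Tucker decompositions [HK09]. All of them are unique up to orthogonal changes of basis, and their tangent spaces have the same structure [HRS12; UV13; DH15]. One might expect them to behave alike.

The perturbation results that we know of do not decide this. Those in [ZS20; BK20] concern the opposite map, from the factors to the tensor. Those in [HHLSK23; QWZ24] bound the change in the cores of a train, up to rotations, from above. To find out which sets of factors are ill-conditioned, we need lower bounds.

### 1.1. Contributions

We show that the converse for Tucker decompositions fails on every deeper tree, and we find what replaces it.

**Definition 1.** A *format* is a rooted tree with vertex set $V$, root $o$ and at least two vertices, in which some vertices, including all leaves, carry one mode of a tensor. The *inputs* of a vertex are its children and its mode, if it has one. Every vertex other than a leaf must have at least two inputs. We write $T_v$ for the set consisting of $v$ and its descendants.

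Fix a size $n_v\ge1$ for each mode and a rank $r_v\ge1$ for each $v\ne o$. Let $F_v$ be the tensor product of the spaces $\mathbb R^{r_c}$ over the children $c$ of $v$, and of $\mathbb R^{n_v}$ if $v$ carries a mode. Consider a tuple of *factors* $U=(U_v)_{v\in V}$, where $U_o\in F_o$ and $U_v\colon\mathbb R^{r_v}\to F_v$ has orthonormal columns for $v\ne o$. Contracting along the edges gives a tensor $X=G(U)$. Let $X_{(v)}$ be its flattening with the modes in $T_v$ as row indices. We call $U$ a *decomposition* of $X$ if $\operatorname{rank}X_{(v)}=r_v$ for all $v\ne o$.

A star rooted at its centre gives a Tucker decomposition. The path $1,\dots,D$, rooted at $D$ and with a mode at every vertex, gives a *tensor train*, whose factors are called cores. A perfect binary tree with modes only at the leaves gives a *balanced hierarchical Tucker decomposition*.

**Definition 2.** A *lift* of $\dot X\in\operatorname{Im}DG(U)$ is a tangent vector $\dot U$ with $DG(U)[\dot U]=\dot X$. The *condition number of a set of factors* $S\subseteq V$ is
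$$
\kappa_S:=\max_{\substack{\dot X\in\operatorname{Im}DG(U)\\ \|\dot X\|=1}}\ \min_{\text{lifts }\dot U\text{ of }\dot X}\Big(\sum_{v\in S}\|\dot U_v\|^2\Big)^{1/2}.
$$
We write $\kappa:=\kappa_V$ and $\kappa^{(k)}:=\max_{|S|\le k}\kappa_S$.

This is (1) with the factors outside $S$ as latent variables. The rank assumptions of [Dew25] hold locally, for all $S$, on a dense open set of decompositions. Our inequalities hold everywhere, and all examples in the following three theorems can be chosen in this open set (Lemma 7).

Our main result gives, for every $k$, the best power of $\kappa$ that $k$ cores of a tensor train are guaranteed to reveal.

**Theorem 3.** *Consider tensor trains of a fixed order $D\ge4$ with $\|X\|=1$.*

1. *If $k\ge D-1$, then $\kappa^{(k)}\ge\sqrt{2/D}\;\kappa$.*
2. *If $D/2\le k\le D-2$, then $\kappa^{(k)}\ge\sqrt{\kappa/(6k)}$. There is a family of trains, with ranks and mode sizes at most $8$, along which $\kappa\to\infty$ and $\kappa^{(k)}=O(\sqrt\kappa)$.*
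3. *If $k<D/2$, there is a family of trains, with ranks at most $3$ and mode sizes $2$, along which $\kappa\to\infty$ and $\kappa^{(k)}<3$.*

The lower bounds do not depend on the ranks or the mode sizes. The first is a special case of a result for all formats. Let $\sigma_v$ be the $r_v$th singular value of $X_{(v)}$, and put
$$
\Lambda:=\max\big(\{1\}\cup\{\sigma_v^{-1}: v\ne o,\ U_v\text{ is not square}\}\big),\qquad b:=\max_{v\ne o}|T_v|.
$$
Thus $b$ is the size of the largest branch at the root.

**Theorem 4.** *Every decomposition in every format satisfies*
$$
\sqrt{\frac2{b+1}}\;\Lambda\le\kappa^{(b)}\le\kappa\le\Lambda. \tag{2}
$$
*For every format with $b\ge2$, there are mode sizes and ranks (some possibly equal to one) and a family of decompositions with $\|X\|=1$ along which*
$$
\kappa\to\infty,\qquad \frac\kappa\Lambda\to\sqrt{\frac2{b+1}},\qquad \kappa^{(b-1)}=O(\sqrt\kappa).
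$$

For a star we have $b=1$, and (2) reduces to the identity $\kappa^{(1)}=\kappa=\Lambda$ of [DV24; Dew25]. For every other tree, a single factor does not suffice even up to a constant. The upper bound in (2) is a direct consequence of the standard description of the tangent space. The new parts are the lower bound and the examples.

On balanced trees, the intermediate regime of Theorem 3 disappears.

**Theorem 5.** *Balanced hierarchical Tucker decompositions of order $D=2^\ell\ge4$, which have $2D-1$ factors, satisfy $\kappa^{(D-1)}\ge\sqrt{2/D}\;\kappa$. There is a family of such decompositions, with $\|X\|=1$, ranks at most $3$ and mode sizes $2$, along which $\kappa\to\infty$ and $\kappa^{(D-2)}<2$.*

In each example, the tensor contains a small multiple of $\operatorname{Re}(z_1\cdots z_q)$. The phase of this term is poorly determined, but it can be shifted by rotating any one of the $z_i$. The underlying rank-two network is the familiar representation of the cosine of a sum [Ose13]. A phase that no proper subset of the parties can observe is also the basis of quantum secret sharing with GHZ states [HBB99]. Our task is to embed this phase in a decomposition that has no other sensitivity of the same order.

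### 1.2. Outline

Section 2 proves that a small singular value at a non-square factor makes two kinds of sets ill-conditioned: a subtree, and the complement of a subtree. Section 3 constructs the examples for Theorem 4. Section 4 proves Theorems 3 and 5, and Section 5 concludes.

### 1.3. Notation

The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\succeq$ is the positive semidefinite order. The Moore–Penrose inverse of $A$ is $A^\dagger$, and $e_i$ is a standard basis vector. The indices of a factor are called its *legs*. If $c$ is a child of $v$ and $\Omega_c$ is an $r_c\times r_c$ matrix, then $\widehat\Omega_c$ is the operator on $F_v$ that applies $\Omega_c$ to the input $c$.

## 2. Lower bounds for sets of factors

### 2.1. Lifts of a perturbation

Let $\Phi_v$ be the contraction of the factors in $T_v$. Then $\Phi_v=\Psi_vU_v$, where $\Psi_v$ is the tensor product of the $\Phi_c$ over the children of $v$ and of the identity on the mode of $v$, if there is one. The matrix $\Psi_v$ has orthonormal columns, and so does $\Phi_v$ for $v\ne o$.

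We have $X_{(v)}=\Phi_vY_v$, where $Y_v$ is the contraction of the remaining factors and $Y_o=1$. For $v\ne o$, the matrix $Y_v$ has full row rank and smallest singular value $\sigma_v$. Because $\Psi_v$ is a tensor product of isometries, every child $c$ of $v$ satisfies
$$
Y_cY_c^T=\operatorname{tr}_{\ne c}\big(U_vY_vY_v^TU_v^T\big), \tag{3}
$$
where $\operatorname{tr}_{\ne c}$ is the partial trace over the other inputs of $v$.

A tangent vector $B=(B_v)$ is *horizontal* if $U_v^TB_v=0$ for all $v\ne o$. The next lemma is standard [HRS12; UV13; DH15]. We include a proof because we need its precise form.

**Lemma 6.** *Every $\dot X\in\operatorname{Im}DG(U)$ has a unique horizontal lift $B$, and*
$$
\|\dot X\|^2=\sum_{v\in V}\|B_vY_v\|^2. \tag{4}
$$
*Every lift $\dot U$ of $\dot X$ has the form*
$$
\dot U_v=B_v+U_v\Omega_v-\sum_{c\text{ child of }v}\widehat\Omega_cU_v, \tag{5}
$$
*where $\Omega_o=0$ and $\Omega_v=\Phi_v^T\dot\Phi_v$ is skew-symmetric for $v\ne o$. Conversely, (5) defines a lift for any skew-symmetric matrices $\Omega_v$ with $\Omega_o=0$.*

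*Proof.* The terms of (5) involving the $\Omega_v$ form a tangent vector. It lies in $\ker DG(U)$, since each $\Omega_c$ is inserted twice, with opposite signs, on the edge above $c$.

Given a lift $\dot U$, define $\Omega_v$ as in the statement and put $N_v:=\dot U_v+\sum_c\widehat\Omega_cU_v$. The product rule gives $\Psi_v^T\dot\Psi_v=\sum_c\widehat\Omega_c$, and hence $\Omega_v=U_v^TN_v$ for $v\ne o$. Thus $B_v:=N_v-U_v\Omega_v$ is horizontal and satisfies (5).

Now $DG(U)[B]=\sum_vX_v$, where $X_v$ is obtained by replacing $U_v$ by $B_v$. Its flattening at $v$ is $\Psi_vB_vY_v$. Given two distinct vertices, label them $v,v'$ so that $v'\notin T_v$. The columns of $(X_{v'})_{(v)}$ lie in $\operatorname{span}\Phi_v$, while those of $(X_v)_{(v)}$ are orthogonal to it. This proves (4), which implies uniqueness. ∎

If $U_v$ is square and $v\ne o$, then $B_v=0$. Therefore (4) gives $\kappa\le\Lambda$. Moreover, $\|U_o\|=\|X\|$ holds identically, so every lift of $\dot X=X$ has $\langle U_o,\dot U_o\rangle=\|X\|^2$. In summary,
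$$
1\le\kappa_{\{o\}}\le\kappa\le\Lambda. \tag{6}
$$

Call $U$ *regular* if the partial derivative of $G$ with respect to each set of factors has constant rank near $U$.

**Lemma 7.** *The regular decompositions form a dense open set. On this set, each $\kappa_S$ is a condition number in the sense of [Dew25]. On the set of all decompositions, $\kappa_S$ is upper semicontinuous.*

*Proof.* A bounded, integer-valued, lower semicontinuous function is locally constant on a dense open set. This proves the first assertion.

By Lemma 6, $DG$ has constant rank, so $G$ is locally a submersion onto a manifold of tensors. In a chart $\varphi$ of this manifold, the equation $\varphi(X)-\varphi(G(U))=0$ satisfies the first rank assumption preceding (1). Regularity supplies the second.

Finally, for fixed $(\Omega_v)$, the right-hand side of (5) is continuous in $(U,B)$. The infimum over $(\Omega_v)$ of its norm on $S$ is thus upper semicontinuous in $(U,B)$. We obtain $\kappa_S$ by maximising over the horizontal $B$ with $\sum_v\|B_vY_v\|^2=1$. These conditions are closed, and they bound $B$ locally uniformly in $U$. Hence the maximum is upper semicontinuous too. ∎

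For each example below, we compute $\Lambda$ and prove upper bounds on some of the $\kappa_S$. Since $\Lambda$ is continuous, these estimates persist, with arbitrarily small error, on a neighbourhood of the example. Rescaling $U_o$ preserves regularity. So every example can be replaced by a regular one of unit norm.

### 2.2. Subtrees and their complements

The matrix $\Omega_c$ in (5) can be controlled from either side of the edge above $c$.

**Lemma 8.** *For every lift $\dot U$ of $\dot X$ and every $c\ne o$,*
$$
\|\Omega_c\|_2\le\frac1{\sqrt2}\sum_{x\in T_c}\|\dot U_x\|. \tag{7}
$$
*If $\|X\|=1$, then also*
$$
\|\Omega_cY_c\|\le\|\dot X\|+\sum_{x\notin T_c}\|\dot U_x\|. \tag{8}
$$

*Proof.* By (5), $\Omega_c=U_c^T\dot U_c+\sum_{c'}U_c^T\widehat\Omega_{c'}U_c$, where $c'$ runs over the children of $c$. The matrix $U_c^T\dot U_c$ is skew-symmetric, so its nonzero singular values come in pairs and $\|U_c^T\dot U_c\|_2\le\|\dot U_c\|/\sqrt2$. Induction gives (7).

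For (8), we use $\Phi_c^T\dot X_{(c)}=\Omega_cY_c+\dot Y_c$. The tensor $\Phi_c\dot Y_c$ is a sum of one term for each $x\notin T_c$, obtained by replacing $U_x$ by $\dot U_x$. This term has norm $\|\dot U_xY_x\|\le\|\dot U_x\|$. ∎

For the rest of this section, fix $v\ne o$ such that $U_v$ is not square. Let $E:=\operatorname{span}U_v$, and let $W\ne\{0\}$ be its orthogonal complement in $F_v$. Define a norm on $E$ by
$$
|U_va|_*:=\|Y_v^\dagger a\|.
$$
Its maximum over the Euclidean unit sphere of $E$ is $\sigma_v^{-1}$.

Given unit vectors $w\in W$ and $u=U_va\in E$, let $\dot X_{w,u}$ be the perturbation whose horizontal lift is
$$
B_v=w\,a^T(Y_vY_v^T)^{-1}/|u|_*,\qquad B_x=0\quad(x\ne v).
$$
It has unit norm by (4). Multiplying (5) by $w^T$ on the left and by $a$ on the right shows that each of its lifts satisfies
$$
|u|_*=w^T\dot U_va+\sum_{c\text{ child of }v}w^T\widehat\Omega_cu. \tag{9}
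$$

**Proposition 9.** *If $v\ne o$ and $U_v$ is not square, then $\kappa_{T_v}\ge\sqrt{2/(|T_v|+1)}\;\sigma_v^{-1}$.*

*Proof.* Choose $u$ with $|u|_*=\sigma_v^{-1}$. By (9), (7) and the Cauchy–Schwarz inequality, every lift of $\dot X_{w,u}$ satisfies
$$
\sigma_v^{-1}\le\|\dot U_v\|+\frac1{\sqrt2}\sum_{x\in T_v\setminus\{v\}}\|\dot U_x\|
\le\sqrt{\frac{|T_v|+1}2}\,\Big(\sum_{x\in T_v}\|\dot U_x\|^2\Big)^{1/2}.\qquad∎
$$

Now suppose that the whole subtree of a child $c$ of $v$ is latent. Then (7) is unavailable, and (8) is weak when $Y_c$ has small singular values. We get around this by using (9) twice. First we find a pair $(w,y)$ for which the term with $\Omega_c$ vanishes identically. This bounds $|y|_*$, which allows (8) to control the same term for other pairs $(w,u)$. The pair comes from Jordan's classical decomposition for two orthogonal projectors (see [Hal69]). We verify the facts we need directly.

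**Proposition 10.** *Suppose that $\|X\|=1$, that $v\ne o$, and that $U_v$ is not square. Let $c$ be a child of $v$ and let $R:=V\setminus T_c$. Then*
$$
\sigma_v^{-1}\le6\,|R|\,\kappa_R^2 .
$$

*Proof.* Write $F_v=\mathbb R^{r_c}\otimes\mathbb R^n$. If $n=1$, then (3) would force $U_v$ to have rank $r_c=\dim F_v$. Hence $n\ge2$. Put $L:=\sqrt{|R|}\,\kappa_R$, so that $L\ge1$ by (6).

*Step 1: two inequalities.* Let $w\in W$ and $u\in E$ be unit vectors. Some lift of $\dot X_{w,u}$ has $\sum_{x\in R}\|\dot U_x\|\le L$. For this lift, put $A:=\Omega_c\otimes I_n$. Applying (7) to the other children of $v$ in (9) gives
$$
|u|_*\le L+|w^TAu|. \tag{10}
$$
By (3) and (8), $\|AU_vY_v\|=\|\Omega_cY_c\|\le1+L\le2L$. Since $U_va=U_vY_vY_v^\dagger a$ for all $a$, it follows that
$$
\|Ay\|\le2L\,|y|_*\qquad\text{for all }y\in E. \tag{11}
$$
The matrix $A$ depends on $(w,u)$. However, it is always skew-symmetric and commutes with every operator of the form $I\otimes Q_0$.

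*Step 2: a bound on part of $E$.* Let $Q=I\otimes Q_0$ be an orthogonal projector, and suppose that $\beta:=\|Qw_0\|^2\ge1/3$ for some unit vector $w_0\in W$. Let $\Pi$ be the orthogonal projector onto $E$. Let $E'\subseteq E$ be the sum of the eigenspaces of $\Pi Q|_E$ with eigenvalue at most $1-\beta$. We claim that every unit vector $u\in E'$ satisfies
$$
|u|_*\le\big(1+2\sqrt{7/3}\big)L^2. \tag{12}
$$

The self-adjoint operator $(I-\Pi)Q|_W$ has an eigenvalue that is at least $\beta$. Let $\gamma$ be the smallest such eigenvalue, and let $w$ be a corresponding unit eigenvector.

Suppose that $\Pi Qe=\lambda e$ for a unit vector $e\in E$ and $0<\lambda\le1-\beta$. Then $f:=Qe-\lambda e$ lies in $W$, has squared norm $\lambda(1-\lambda)>0$, and satisfies $(I-\Pi)Qf=(1-\lambda)f$. By the choice of $\gamma$, we have $1-\lambda\ge\gamma$. Consequently,
$$
\|Qu\|^2\le1-\gamma\qquad\text{for all unit vectors }u\in E'. \tag{13}
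$$

If $\gamma=1$, then $Qw=w$ and $Qu=0$. Thus $w^TAu=0$, and (12) follows from (10).

Assume that $\gamma<1$. The vector $y:=(Q-\gamma I)w$ lies in $E$ and has $\|y\|^2=\gamma(1-\gamma)>0$. For every skew-symmetric $A$ that commutes with $Q$, the matrix $A(Q-\gamma I)$ is skew-symmetric, so $w^TAy=0$. Applying (10) to the pair $(w,y/\|y\|)$ therefore gives
$$
|y|_*\le L\|y\|.
$$
Now let $A$ be the matrix associated with the pair $(w,u)$. Since $w=(Q-\gamma I)^{-1}y$, inequality (11) yields
$$
|w^TAu|=|y^TA(Q-\gamma I)^{-1}u|\le2L^2\,\|y\|\,\|(Q-\gamma I)^{-1}u\|.
$$
By (13) and $1/3\le\gamma<1$,
$$
\|y\|^2\|(Q-\gamma I)^{-1}u\|^2
=\gamma(1-\gamma)\left(\frac{\|Qu\|^2}{(1-\gamma)^2}+\frac{\|(I-Q)u\|^2}{\gamma^2}\right)
\le\gamma+\frac1\gamma-1\le\frac73 .
$$
Together with (10), this proves (12).

*Step 3: choosing the projector.* Fix a unit vector $w_0\in W$. The average of $\|(I\otimes Q_0)w_0\|^2$ over all orthogonal projectors $Q_0$ of rank $\lfloor n/2\rfloor$ is $\beta:=\lfloor n/2\rfloor/n\in[1/3,1/2]$. These projectors form a connected set, so one of them attains the average.

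Apply Step 2 to $(Q,\beta)$ and to $(I-Q,1-\beta)$. The first application covers the eigenspaces of $\Pi Q|_E$ with eigenvalue at most $1-\beta$, and the second those with eigenvalue at least $1-\beta$. Splitting a unit vector of $E$ into two orthogonal parts accordingly, we obtain
$$
\sigma_v^{-1}\le\sqrt2\,\big(1+2\sqrt{7/3}\big)L^2\le6L^2.\qquad∎
$$

## 3. Sharpness in every format

### 3.1. Phase factors

Identify $\mathbb R^2$ with $\mathbb C$, and let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ be multiplication by $i$. For $q\ge2$, let $\Theta_q\in(\mathbb R^2)^{\otimes q}$ be the tensor of the real multilinear form
$$
(z_1,\dots,z_q)\mapsto2^{1-q/2}\operatorname{Re}(z_1\cdots z_q).
$$
It has two properties.

- With any one leg as the column index, it has orthonormal columns. Indeed, the two columns have disjoint supports, each with $2^{q-2}$ entries $\pm2^{1-q/2}$.
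- Applying $J$ to a leg gives a tensor $\Theta_q'$ that does not depend on the leg. This tensor is orthogonal to $\Theta_q$ and has norm $\sqrt2$.

We also use $\mathbb R^3=\mathbb R^2\oplus\mathbb Re_3$, with $J$ extended by $Je_3=0$. The tensor $\widetilde\Theta_q:=\Theta_q+e_3^{\otimes q}$ has the same two properties. A *phase factor* is a factor equal to $\Theta_q$ or $\widetilde\Theta_q$, or to a multiple of one of these at the root.

If $x\ne o$ has a phase factor and $c$ is a child of $x$, the first property gives $\operatorname{tr}_{\ne c}(U_xU_x^T)=I$. By (3),
$$
Y_xY_x^T\succeq\alpha I\quad\Longrightarrow\quad Y_cY_c^T\succeq\alpha I. \tag{14}
$$

For a leg $l$ of $U_v$, let $X[v,l]$ be the tensor obtained by applying $J$ to that leg before contracting.

**Lemma 11.** *The tensor $X[v,l]$ has a lift supported at $v$. Suppose that the path from $v$ to another vertex $x$ starts with the leg $l$, and that all its vertices other than $v$ have phase factors. Then $X[v,l]$ also has a lift supported at $x$, whose norm is $\sqrt2$ if $x\ne o$.*

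*Proof.* Applying the rotation $e^{tJ}$ to any leg preserves orthonormality of the columns of a factor. Differentiating at $t=0$ proves the first assertion. If an edge $m$ joins $y$ and $y'$, then $X[y,m]=-X[y',m]$, because $J^T=-J$. At a phase factor, $X[y,m]$ is independent of $m$. Following the path gives $X[v,l]=\pm X[x,m]$ for any leg $m$ of $x$. ∎

### 3.2. Proof of Theorem 4

The inequalities (2) follow from (6) and Proposition 9. It remains to construct the family.

*The decomposition.* Choose a child $v$ of the root with $|T_v|=b\ge2$. It has $p\ge2$ inputs. Give all modes and edges inside $T_v$ dimension $3$, and place a factor $\widetilde\Theta_q$ of the appropriate order at each vertex of $T_v\setminus\{v\}$. In $F_v=(\mathbb R^3)^{\otimes p}$, consider the orthonormal vectors
$$
e:=e_3^{\otimes p},\qquad u:=\Theta_p/\sqrt2,\qquad w:=\Theta_p'/\sqrt2 .
$$
Put $r:=3^p-1$, and let $U_v=[\,e\ \ U'\ \ u\,]$ be an orthonormal basis of $w^\perp$. For small $\delta>0$, define the $r\times r$ matrix
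$$
\Sigma:=\operatorname{diag}(s,\delta,\dots,\delta,\delta^2),
$$
where $s\ge\delta$ is chosen so that $\|\Sigma\|=1$.

The root has a second input, so there is a mode outside $T_v$. Give this mode, and the edges on the path from the root to it, dimension $r$. Give all remaining modes and edges dimension $1$. Put $U_o:=\Sigma$, and let the other factors outside $T_v$ be identity matrices. Then $\|X\|=1$ and $Y_v=\Sigma$.

We have $U_v\Sigma^2U_v^T\succeq\delta^2(I-uu^T-ww^T)$. By (3), each child $c$ of $v$ satisfies
$$
Y_cY_c^T\succeq\delta^2(3^{p-1}-2)I\succeq\delta^2I.
$$
By (14), $\sigma_x\ge\delta$ throughout $T_v\setminus\{v\}$. Hence $U$ is a decomposition with $\Lambda=\sigma_v^{-1}=\delta^{-2}$.

*The sensitive direction.* Let $\Delta$ be the unit perturbation whose horizontal lift is $\delta^{-2}we_r^T$ at $v$ and zero elsewhere. Since $w$ spans the complement of $\operatorname{span}U_v$, every perturbation $\dot X\perp\Delta$ has $B_ve_r=0$. By (4), its horizontal lift has norm at most $\|\dot X\|/\delta$.

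Applying $J$ to an input $l$ of $v$ maps $e\mapsto0$, $u\mapsto w$ and $w\mapsto-u$. By skew-symmetry, it preserves $\operatorname{span}U'$. It therefore maps $U_v$ to $we_r^T+U_vA_l$, where $\|A_l\|_2\le1$ and the first and last columns of $A_l$ vanish. Flattening at $v$, we get
$$
\Delta=\delta^{-2}X[v,l]-\delta^{-2}\Phi_vA_l\Sigma .
$$
The last term has a lift supported at the root, of norm $\delta^{-2}\|A_l\Sigma\|\le\sqrt r/\delta$. By Lemma 11, for each $x\in T_v\setminus\{v\}$ there is thus a lift $\dot U^x$ of $\Delta$, supported on $\{x,o\}$, with
$$
\|\dot U^x_x\|=\sqrt2\,\delta^{-2},\qquad\|\dot U^x_o\|\le\sqrt r/\delta .
$$
Let $\dot U^v$ be the horizontal lift of $\Delta$.

*The condition numbers.* If $|S|<b$, then $S$ omits some $x\in T_v$. Lift the component along $\Delta$ by $\dot U^x$ and the rest horizontally. This gives
$$
\kappa^{(b-1)}\le(1+\sqrt r)/\delta .
$$
To bound $\kappa$, lift $\Delta$ by the convex combination that gives weight $2/(b+1)$ to $\dot U^v$ and $1/(b+1)$ to each other $\dot U^x$. Its squared norm on $T_v$ is
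$$
\frac{4+2(b-1)}{(b+1)^2}\,\delta^{-4}=\frac2{b+1}\,\delta^{-4}.
$$
Combining this with (2), we find
$$
\sqrt{\frac2{b+1}}\;\delta^{-2}\le\kappa\le\sqrt{\frac2{b+1}}\;\delta^{-2}+\frac{1+\sqrt r}\delta .
$$
Letting $\delta\to0$ completes the proof. ∎

## 4. Application to tensor trains and hierarchical Tucker decompositions

In Section 3, shifting the phase of the smallest term also rotated the larger terms, and undoing this rotation cost $O(1/\delta)$. In the next construction, two latent factors in different parts of the tree cancel this rotation exactly.

### 4.1. A tensor of order four

Identify $\mathbb R^2\otimes\mathbb R^2$ with the $2\times2$ matrices. With $K:=\operatorname{diag}(1,-1)$, an orthonormal basis is
$$
P_1=I/\sqrt2,\qquad P_2=J/\sqrt2,\qquad P_3=K/\sqrt2,\qquad P_4=JK/\sqrt2 .
$$
Let $P$ be the $4\times3$ matrix with columns $P_1,P_2,P_3$. For $0<\varepsilon\le1/3$, put $s:=\sqrt{(1-\varepsilon^2)/2}\ge2/3$ and $\Sigma:=\operatorname{diag}(s,s,\varepsilon)$. Each $\sqrt2P_i$ is an orthogonal matrix, so
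$$
\text{both partial traces of }P\Sigma^2P^T\text{ equal }I/2. \tag{15}
$$
Define the unit tensor
$$
\mathcal A:=s\,(P_1\otimes P_1+P_2\otimes P_2)+\varepsilon\,P_3\otimes P_3\in(\mathbb R^2)^{\otimes4},
$$
and the mutually orthogonal tensors
$$
Z:=s\,(P_2\otimes P_1-P_1\otimes P_2),\qquad\Delta:=P_4\otimes P_3,\qquad\Delta':=P_3\otimes P_4 .
$$
Let $J_i$ denote $J$ applied to the $i$th leg. On a matrix $M$, the two actions are $M\mapsto JM$ and $M\mapsto-MJ$. Since $KJ=-JK$, we obtain
$$
\begin{aligned}
J_1\mathcal A&=Z+\varepsilon\Delta, & J_2\mathcal A&=-Z+\varepsilon\Delta,\\
J_3\mathcal A&=-Z+\varepsilon\Delta',\qquad & J_4\mathcal A&=Z+\varepsilon\Delta'.
\end{aligned} \tag{16}
$$
In both examples below, $X$ is the image of $\mathcal A$ under a tensor product of four isometries. We keep the symbols in (16) for the images of these tensors.

### 4.2. Proofs of the main results

**Proposition 12.** *Let $2\le j\le D-2$ and $0<\varepsilon\le1/3$. There is a tensor train of order $D$ with $\|X\|=1$, mode sizes $2$, ranks at most $3$ and $\Lambda=1/\varepsilon$, such that $\kappa_S\le3/\sqrt2$ whenever $S$ contains neither $\{1,\dots,j\}$ nor $\{j,\dots,D\}$.*

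*Proof.* Take the following cores.

- $U_j:=P$, with the child as leg 1 and the mode as leg 2.
- $U_{j+1}:=\sqrt2\,P\Sigma$, reshaped as follows. Its three-dimensional leg is attached to $j$. Its other two legs, numbered 3 and 4, are the mode and the edge to $j+2$.
- $U_1:=\Theta_2$ and $U_D:=\Theta_2/\sqrt2$. All remaining cores are $\Theta_3$.

By (15), $U_{j+1}$ has orthonormal columns. Working down from the root with (3) and (15), we find $Y_jY_j^T=\Sigma^2$ and $Y_xY_x^T=I/2$ for all other $x<D$. Thus $\Lambda=1/\varepsilon$, and $X$ is the image of $\mathcal A$ under the isometry $\Phi_{j-1}\otimes I\otimes I\otimes\sqrt2\,Y_{j+1}^T$.

The horizontal lift of $\Delta$ is $\varepsilon^{-1}P_4e_3^T$ at $j$ and zero elsewhere. The complement of $\operatorname{span}U_j$ is spanned by $P_4$. By (4), every perturbation $\dot X\perp\Delta$ therefore has a horizontal lift of norm at most $\frac32\|\dot X\|$. If $j\notin S$, this already shows that $\kappa_S\le3/2$.

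If $j\in S$, then $S$ omits some $x<j$ and some $x'>j$. By Lemma 11, $J_1\mathcal A$ has a lift supported at $x$, and $J_4\mathcal A$ has one supported at $x'$. By (16),
$$
\Delta-\Delta'=(J_1\mathcal A-J_4\mathcal A)/\varepsilon
$$
has a lift that vanishes on $S$. Write a unit perturbation as $\dot X_0+t\Delta$ with $\dot X_0\perp\Delta$. It equals $(\dot X_0+t\Delta')+t(\Delta-\Delta')$. The first summand is orthogonal to $\Delta$ and has norm at most $\sqrt2$. Hence $\kappa_S\le\frac32\sqrt2$. ∎

**Remark 13.** By Propositions 9 and 10, the condition numbers of $\{1,\dots,j\}$ and $\{j,\dots,D\}$ both diverge as $\varepsilon\to0$. This family thus has exactly two minimal ill-conditioned sets of cores. They meet in a single core, which is well-conditioned on its own.

*Proof of Theorem 3.* A train has $b=D-1$, so the first assertion follows from (2).

For the second, it suffices by (6) to prove $\kappa^{(k)}\ge\sqrt{\Lambda/(6k)}$. This is clear if $\Lambda=1$. Otherwise, $\Lambda=\sigma_j^{-1}$ for some non-square core $U_j$ with $j<D$. If $j\le k$, Proposition 9 gives
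$$
\kappa^{(k)}\ge\sqrt{2/(k+1)}\;\Lambda\ge\sqrt{\Lambda/(6k)}.
$$
If $j>k$, then $R=\{j,\dots,D\}$ has at most $D-k\le k$ elements, and Proposition 10 gives $\Lambda\le6k\,(\kappa^{(k)})^2$. The required family is that of Section 3.2, which for a train has $p=2$ and $r=8$.

For the third, apply Proposition 12 with $j=\lceil D/2\rceil$. Both intervals have at least $D/2$ elements, so $\kappa^{(k)}\le3/\sqrt2<3$. On the other hand, (2) gives $\kappa\ge\sqrt{2/D}\,/\varepsilon$. ∎

*Proof of Theorem 5.* Here too $b=D-1$, and the inequality follows from (2).

Let $v,v'$ be the children of the root. Put $U_o:=\Sigma$ and $U_v=U_{v'}:=P$. Place $\Theta_2$ at the leaves and $\Theta_3$ at all other vertices. Number the inputs of $v$ as 1, 2 and those of $v'$ as 3, 4. Then $X$ is an isometric image of $\mathcal A$, and each of these four legs leads to a subtree with $D/2-1$ vertices.

By (3) and (15), $Y_xY_x^T$ equals $\Sigma^2$ at $v$ and $v'$, and $I/2$ at every vertex below them. Hence $\Lambda=1/\varepsilon$ and $\kappa\ge\sqrt{2/D}\,/\varepsilon$. As in Proposition 12, every perturbation $\dot X$ orthogonal to both $\Delta$ and $\Delta'$ has a horizontal lift of norm at most $\frac32\|\dot X\|$.

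Let $|S|\le D-2$. By Lemma 11, $J_i\mathcal A$ has a lift vanishing on $S$ unless $S$ contains the whole subtree at leg $i$ together with its parent. Two such failures would require $|S|\ge2(D/2-1)+1=D-1$. Thus at least three of the tensors in (16) have lifts vanishing on $S$. Any three of them span a space containing $\Delta$ and $\Delta'$. It follows that $\kappa_S\le3/2$. ∎

## 5. Conclusion

Among orthogonal tree formats, only Tucker formats always allow the condition number to be attributed, up to a constant, to one factor. In general this takes as many factors as there are in the largest branch. For a tensor train of unit norm, half of the cores suffice to detect ill-conditioning, at the price of a square root, and fewer may detect nothing. Thus a core-by-core sensitivity analysis cannot certify that a train is well-conditioned. The singular values can, since $\Lambda$ overestimates $\kappa$ by a factor of at most $\sqrt{(b+1)/2}$.

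We determined the optimal exponent for every number of factors in tensor trains and in balanced hierarchical Tucker decompositions. For other trees, Theorem 4 locates the point at which the exponent reaches one, but the point at which it first becomes positive remains open in general.

## References

[BK20] M. Bachmayr and V. Kazeev. Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs. *Found. Comput. Math.* 20 (2020).

[Dew25] N. Dewaele. Which variables of a numerical problem cause ill-conditioning? arXiv:2503.20437 (2025).

[DH15] C. Da Silva and F. J. Herrmann. Optimization on the hierarchical Tucker manifold – applications to tensor completion. *Linear Algebra Appl.* 481 (2015).

[DV24] N. Dewaele and N. Vannieuwenhoven. Which constraints of a numerical problem cause ill-conditioning? *Numer. Math.* 156 (2024). arXiv:2305.11547.

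[Hal69] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144 (1969).

[HBB99] M. Hillery, V. Bužek and A. Berthiaume. Quantum secret sharing. *Phys. Rev. A* 59 (1999).

[HHLSK23] Y. Hur, J. G. Hoskins, M. Lindsey, E. M. Stoudenmire and Y. Khoo. Generative modeling via tensor train sketching. *Appl. Comput. Harmon. Anal.* 67 (2023).

[HK09] W. Hackbusch and S. Kühn. A new scheme for the tensor representation. *J. Fourier Anal. Appl.* 15 (2009).

[HRS12] S. Holtz, T. Rohwedder and R. Schneider. On manifolds of tensors of fixed TT-rank. *Numer. Math.* 120 (2012).

[Ose11] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33 (2011).

[Ose13] I. V. Oseledets. Constructive representation of functions in low-rank tensor formats. *Constr. Approx.* 37 (2013).

[QWZ24] Z. Qin, M. B. Wakin and Z. Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. *J. Mach. Learn. Res.* 25 (2024).

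[UV13] A. Uschmajew and B. Vandereycken. The geometry of algorithms using hierarchical tensors. *Linear Algebra Appl.* 439 (2013).

[ZS20] Y. Zhang and E. Solomonik. On stability of tensor networks and canonical forms. arXiv:2001.01191 (2020).
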